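# Universal LOCC conversion of distillable states via hashing to arbitrary mixed targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lami, Regula and Takagi showed that an unknown state can be converted into any target at the optimal rate if all asymptotically non-entangling maps are allowed. For local operations and classical communication (LOCC), the corresponding statement has since been proved for maximally entangled targets. We prove it for every target, pure or mixed, and for any number of parties, provided that the systems are finite-dimensional and the input is distillable. A single LOCC protocol, depending only on the target, attains the rate available to parties who know the input. Its error vanishes uniformly over all inputs, however correlated. The main tool is a hashing theorem for arbitrary states: any $n$ systems whose empirical statistics are close enough to those of $\omega$ can be turned into $\omega^{\otimes n}$, with vanishing error in trace norm, at an arbitrarily small rate of entanglement. For distillable inputs it follows that marginal and standard conversion rates coincide, and that correlated catalysis is equivalent to asymptotic convertibility. We also show that the distillable entanglement is asymptotically continuous on the set of distillable bipartite states.

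## Introduction

### Universal protocols and local operations

The asymptotic theory of entanglement asks how many copies of a state $\sigma$ can be made per copy of a state $\rho$. The usual definition lets the protocol depend on both states. For the target this is natural, since we choose it. The input comes from a source that we never know exactly.

Lami, Regula and Takagi [1] showed that this knowledge is unnecessary in the Brandão–Plenio framework [2]. By extending the generalised quantum Stein's lemma [3,4], they built protocols that attain the optimal conversion rate for an unknown input and an arbitrary target. These protocols perform a global test and then prepare the target globally, so distant parties cannot carry them out. It is natural to ask whether the same conclusion holds under LOCC.

The answer is known when the target is an ebit. Pure inputs were treated by Matsumoto and Hayashi [5], and general inputs by Tirone et al. [6] and Takagi et al. [7]. Correlated sources have been studied for distillation and other coding tasks [8,9], and transformations of unknown states in thermodynamics [10]. The authors of [7] ask under which conditions the state-aware rate can be attained universally, and how far the i.i.d. assumption can be relaxed.

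General targets do not reduce to ebits. Distilling and then diluting loses rate, because LOCC manipulation is irreversible even for distillable states [11]. Estimating the input does not suffice either, since $n$ copies of two states at distance $n^{-1/2}$ remain distinguishable. One can apply a protocol designed for the estimate to blocks of fixed length, but every block then carries a small error.

For ebits, such errors are removed by hashing [12], which extends to stabiliser states [13]. Hashing measures checks that the target passes with certainty. A full-rank target has no such checks, and no outcome of a measurement on one copy identifies that copy as faulty. A substitute for hashing is therefore needed.

### Summary of results

Theorem 1 supplies this substitute. For every state $\omega$ and every $\delta>0$, a protocol that consumes $\delta n$ ebits turns any $n$ systems whose statistics are sufficiently close to those of $\omega$ into $\omega^{\otimes n}$.

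Theorem 2 deduces that, for every target $\sigma$, one LOCC protocol attains the state-aware rate $R(\rho\to\sigma)$ for all distillable $\rho$.

Two further consequences concern known states.

- Marginal conversion rates require each output copy to be correct but ignore correlations between copies [14]. Ganardi, Kondra and Streltsov related them to correlated catalysis [15]. We show that they equal the standard rates for distillable inputs (Corollary 3).
- Continuity of asymptotic entanglement measures was proved by Vidal at interior points of the set of distillable states [16], and studied by Vrana for pure multipartite states [17]. We give a Fannes-type bound for the distillable entanglement of distillable states of any rank (Corollary 4).

## Asymptotic conversions under LOCC

A *copy* is a system with Hilbert space $\mathcal H$ of finite dimension $d\geq2$, shared among $K\geq2$ parties. We call the first party Alice. Logarithms are to base 2, and $h$ is the binary entropy.

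The rate $R(\rho\to\sigma)$ is the supremum of all $r$ for which LOCC channels map $\rho^{\otimes n}$ to $\sigma^{\otimes\lfloor rn\rfloor}$ with vanishing error in trace distance. The target $\sigma$ may live on a different finite-dimensional space.

We call $\rho$ ***distillable*** if it yields ebits at a positive rate between Alice and each other party. For two parties this means $E_D(\rho)>0$.

A protocol has ***cost*** $q$ if, besides LOCC, it sends at most $q$ qubits between Alice and the others. By teleportation, it can be run by LOCC using $q$ ebits between Alice and each other party.

To describe correlated inputs, fix an informationally complete measurement on $\mathcal H$ that is a product of local measurements. Let $p_\rho$ be its outcome distribution on $\rho$. Let $T_n(\rho,t)$ be the POVM element for the event that, when $n$ copies are measured, the empirical distribution is within $\ell_1$ distance $t$ of $p_\rho$.

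A sequence of states $\Omega_n$ on $\mathcal H^{\otimes n}$ is ***$(\rho,t)$-typical*** if $\operatorname{Tr}T_n(\rho,t)\Omega_n\to1$. It is a ***source of type $\rho$*** if this holds for every $t>0$. By Chebyshev's inequality, it suffices that the two-copy marginal, averaged over all pairs, converges to $\rho\otimes\rho$. This covers i.i.d. sources, and also stationary ergodic sources with marginal $\rho$.

We will use one fact about sampling without replacement [18]. If all copies of a permutation-invariant state are measured, the empirical distribution on any fixed $\ell$ copies approaches that on all copies in probability as $\ell\to\infty$. The convergence is uniform in the state and in the total number of copies.

## Main result #1: hashing to an arbitrary state

> **Theorem 1.** For every state $\omega$ on $\mathcal H$ and every $\delta>0$, there are $t,c>0$ and protocols $\Lambda_n$ of cost $\delta n$ such that, for all large $n$ and every state $\Omega$ on $\mathcal H^{\otimes n}$,
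> $$\tfrac12\big\|\Lambda_n(\Omega)-\omega^{\otimes n}\big\|_1\leq2\sqrt{1-\operatorname{Tr}T_n(\omega,t)\,\Omega}+e^{-cn}.\tag{1}$$

In particular, the error is exponentially small on $\rho^{\otimes n}$ for every $\rho$ in a neighbourhood of $\omega$. Nothing is assumed about the rank or the entanglement of $\omega$.

The proof, given in the Appendix, rests on a different task. Suppose that the parties hold exactly $\omega^{\otimes n}$, and that a reference system holds its purification. We ask them to erase all correlations with the reference while keeping the state $\omega^{\otimes n}$. If they can do this with exponentially small error, the output cannot depend on exponentially unlikely events in the reference. For full-rank $\omega$, nearby i.i.d. inputs arise by conditioning on such events.

Most of the erasure is cheap. After a random permutation and a little noise, only a bounded amount of correlation remains, and it is carried by the collective observables $n^{-1/2}\sum_iX^{(i)}$. This step is a variant of Lami's blurring [4,1]. As in that work and in quantum local asymptotic normality [19], the collective observables behave like bosonic modes. We damp these modes by weak measurement and feedback, a technique from quantum optics [20], tuned so that $\omega^{\otimes n}$ is asymptotically stationary.

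It remains to do this at low cost and with exponentially small error. Both follow from Lemma 5, which says that a gate that barely moves a state can be applied to many copies of that state with little communication. The lemma makes the weak measurements cheap. It also lets us correct an approximate erasure on a finite block to an exact one.

## Main result #2: universal conversion under LOCC

A universal protocol has to announce how many copies it has produced. As in [7], we describe it by an LOCC instrument $(\mathcal U_n^k)_k$, where outcome $k$ comes with $k$ output systems.

> **Theorem 2.** For every target state $\sigma$ there are LOCC instruments $(\mathcal U_n^k)_k$ on $\mathcal H^{\otimes n}$, depending only on $\sigma$ and $\mathcal H$, with the following properties.
>
> (i) The error vanishes uniformly over all states $\Omega$ on $\mathcal H^{\otimes n}$:
> $$\lim_{n\to\infty}\sup_\Omega\sum_k\big\|\mathcal U_n^k(\Omega)-\operatorname{Tr}[\mathcal U_n^k(\Omega)]\,\sigma^{\otimes k}\big\|_1=0.$$
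>
> (ii) For every distillable $\rho$, every source of type $\rho$ and every $r<R(\rho\to\sigma)$, the probability that $k\geq rn$ tends to one.

The rate is optimal, because $\rho^{\otimes n}$ is itself a source of type $\rho$.

*Proof.* **Step 1: a robust protocol for each input.** Fix a distillable $\rho$ and a rational $r$ with $0<r<R(\rho\to\sigma)$. Choose $\beta\in(0,1)$ with $r<(1-\beta)R(\rho\to\sigma)$.

Lemma 10 gives a rate $\mu>0$ at which ebits can be distilled from all inputs with statistics close to those of $\rho$. Apply Theorem 1 with $\omega=\rho$ and $\delta=\mu\beta/2$. Let $2t(\rho,r)$ be the smaller of the radii $t$ in these two statements. Consider the following protocol.

1. Permute the $n$ copies at random.
2. Distil ebits from the first $\lfloor\beta n\rfloor$ copies.
3. Use these ebits to hash the other copies to $\rho^{\otimes(n-\lfloor\beta n\rfloor)}$.
4. Apply a state-aware protocol that produces $\sigma^{\otimes\lfloor rn\rfloor}$.

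Suppose that the input is $(\rho,t(\rho,r))$-typical. By the sampling fact, both groups of copies pass the test of radius $2t(\rho,r)$ with probability tending to one. The distilled state therefore approaches the pure state of the ebits, so it also decouples from the second group. Theorem 1 applies to that group, and the total error vanishes.

**Step 2: a countable list.** For each rational $r>0$, the set of distillable states with $R(\rho\to\sigma)>r$ is covered by the open sets
$$\{\rho':\|p_{\rho'}-p_\rho\|_1<t(\rho,r)/4\}$$
centred at its points. Take a countable subcover for each $r$. This gives a list of triples $(\rho_j,r_j,t_j)$, each with a protocol from Step 1.

**Step 3: choosing from the list.** Fix $J$. Permute the input at random, measure $\ell=\lceil\sqrt n\rceil$ copies, and let $\hat p$ be the empirical distribution. Among the indices $j\leq J$ with $\|\hat p-p_{\rho_j}\|_1\leq t_j/2$, select one with the largest $r_j$. Run protocol $j$ on the other $n-\ell$ copies. If no index qualifies, output $k=0$.

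We claim that this instrument satisfies (i). Otherwise there are an index $j\leq J$ and a subsequence of inputs along which both the probability of selecting $j$ and the conditional error stay bounded away from zero. By the sampling fact, the probability that $j$ is selected and the remaining copies would fail $T_{n-\ell}(\rho_j,t_j)$ tends to zero. The conditional states are therefore $(\rho_j,t_j)$-typical along the subsequence. This contradicts Step 1.

Since (i) holds for each fixed $J$, it also holds for some sequence $J=J_n\to\infty$ that grows slowly enough. This defines $\mathcal U_n$.

For (ii), choose a positive rational $r'$ with $r<r'<R(\rho\to\sigma)$. Some index $j$ has $r_j=r'$ and $\|p_\rho-p_{\rho_j}\|_1<t_j/4$. For a source of type $\rho$, $\hat p\to p_\rho$ in probability. Hence $j$ qualifies with probability tending to one, and in that case $k\geq\lfloor r'(n-\ell)\rfloor\geq rn$ for large $n$. ∎

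## Consequences for known states

The ***marginal rate*** $R_{\rm marg}(\rho\to\sigma)$ is the supremum of all $r$ with the following property. For every $\varepsilon>0$, some LOCC channel maps $a\geq1$ copies of $\rho$ to $b\geq ra$ systems, each of whose marginals is within $\varepsilon$ of $\sigma$.

We say that $\rho$ is converted into $\sigma$ by ***correlated catalysis*** if the following holds for every $\varepsilon>0$. There are a finite-dimensional shared state $\tau$ and an LOCC channel that maps $\rho\otimes\tau$ to a state whose first marginal is within $\varepsilon$ of $\sigma$ and whose second marginal is exactly $\tau$.

**Corollary 3.** *If $\rho$ is distillable, then $R_{\rm marg}(\rho\to\sigma)=R(\rho\to\sigma)$ for every $\sigma$. Moreover, $\rho$ can be converted into $\sigma$ by correlated catalysis if and only if $R(\rho\to\sigma)\geq1$.*

*Proof.* Clearly $R\leq R_{\rm marg}$. Let $0<r<R_{\rm marg}$ and $\delta>0$, and let $\mu>0$ be a rate at which $\rho$ yields ebits between Alice and each other party. Take $t$ from Theorem 1 for $\omega=\sigma$. Choose a channel from $a$ copies to $b\geq ra$ systems whose marginals have outcome distributions within $t/2$ of $p_\sigma$.

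By the law of large numbers, $N$ independent runs of this channel give a $(\sigma,t)$-typical sequence. We can hash it to $\sigma^{\otimes bN}$ using ebits distilled from $\delta bN/\mu+O(1)$ further copies of $\rho$. Hence $R\geq(1/r+\delta/\mu)^{-1}$. Letting $\delta\to0$ proves the equality.

If correlated catalysis is possible, prepare $\tau$ to accuracy $\varepsilon$ from finitely many copies of $\rho$, by distillation and teleportation. Reuse it on arbitrarily many further copies. Every output marginal is within $2\varepsilon$ of $\sigma$, so $R=R_{\rm marg}\geq1$. The converse is known: an asymptotic LOCC conversion at unit rate can be turned into a catalytic one [21,15]. ∎

From now on, for $0<\gamma\leq1$, put
$$f(\gamma)=C\sqrt\gamma\,\log(2/\gamma),\tag{2}$$
where $C$ is a sufficiently large constant depending only on $K$.

**Corollary 4.** *Let $\rho,\rho'$ be distillable bipartite states with local dimensions $d_A,d_B$. If $\frac12\|\rho-\rho'\|_1\leq\varepsilon$ with $0<\varepsilon\leq\frac12$, then*
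$$|E_D(\rho)-E_D(\rho')|\leq f(\sqrt{2\varepsilon})\,\log\big(2\min\{d_A,d_B\}\big).$$

*Proof.* Call the right-hand side $a$, and let Alice be the party with the larger dimension. Suppose that $a<E<E_D(\rho')$. By Lemma 6, $N$ copies of $\rho$ and $aN$ ebits give $N$ copies of $\rho'$, and hence $EN$ ebits.

Process $J$ such batches in succession. Pay for the first with ebits distilled from $O(N)$ extra copies of $\rho$, and for each later batch from the output of the previous one. This yields at least $(E-a)JN$ ebits from $(J+O(1))N$ copies. Letting $N\to\infty$ and then $J\to\infty$ gives $E_D(\rho)\geq E-a$. Finally, exchange $\rho$ and $\rho'$. ∎

These results have two limitations. First, Theorems 1 and 2 are existence statements: we give no explicit value of $t$ and no efficient way to find the list in Step 2. Second, for an undistillable input Theorem 2 guarantees a correct output but no rate. Whether conversions between bound entangled states can be made universal without auxiliary entanglement remains open.

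---

# Appendix

The Appendix proves Theorem 1 and the distillation lemma used in Theorem 2. Appendix A bounds the cost of gates that barely move a state. Appendix B constructs the damping channel, and Appendix C uses it to erase correlations with a reference. Appendix D passes to arbitrary inputs.

## A. The cost of gentle gates

Gates close to the identity are known to need little entanglement [22]. Rare events can be detected with little communication by distributed Grover search [23], or by the protocol for AND due to Jain, Radhakrishnan and Sen (see [24]). The next lemma combines these two ideas.

**Lemma 5 (Gentle gates).** *Let $|\xi\rangle$ be a state of Alice's registers, registers of total dimension $D$ held by the other parties, and a reference. Let $W$ be a unitary on the parties' registers with $\|(W-1)|\xi\rangle\|\leq\gamma$, where $0<\gamma\leq1$. For large $N$, there is a unitary protocol of cost $Nf(\gamma)\log(2D)$ that maps $|\xi\rangle^{\otimes N}$ to $(W|\xi\rangle)^{\otimes N}$ and restores its ancillas, with error exponentially small in $N$.*

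The cost does not depend on the size of Alice's registers.

*Proof.* If $\gamma>1/200$, send everything to Alice and back. Assume now that $\gamma\leq1/200$.

For each of the $N$ instances, Alice prepares a qutrit $Q$ in the state $|0\rangle$. A *query* is a unitary on $Q$ and the parties' registers that acts as the identity when $Q=0$. It therefore preserves the event $Q\neq0$.

**The cost of a query.** Suppose that, in one ideal instance, $Q\neq0$ has probability at most $\lambda/2$ just before a query, where $\lambda\leq1/2$. The parties apply the query to all $N$ instances as follows.

1. Alice coherently computes the set $I$ of instances with $Q\neq0$, replacing it by $\emptyset$ if $|I|>\lambda N$.
2. She sends a coherent copy of $I$ to each party.
3. Each party moves its shares of the instances in $I$ into a buffer with $\lfloor\lambda N\rfloor$ slots, and sends the buffer to Alice.
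4. Alice applies the queries, and the first three steps are undone. This is possible because queries preserve $I$.

The cost is at most
$$2(K-1)Nh(\lambda)+2\lambda N\log D+O(1).\tag{3}$$
The implementation is exact on the subspace $|I|\leq\lambda N$. By Hoeffding's inequality, its error on the ideal state is at most $2e^{-\lambda^2N/4}$. Errors of successive queries add.

It remains to implement $W$ exactly with few such queries. Let $P$ be the spectral projector of $W$ onto the eigenvalues $w$ with $|w-1|>\sqrt\gamma$. Then $\langle\xi|P|\xi\rangle\leq\gamma$. Let $G_\theta$ be the rotation by $\theta$ in the plane of $|0\rangle,|1\rangle$, with $G_\theta|0\rangle=\cos\theta|0\rangle+\sin\theta|1\rangle$. All the operations below commute with $W$, so we can analyse each eigenspace separately.

**Large phases.** Put $u=2\lceil\gamma^{-1/2}\rceil$ and $\theta=\pi/(2u)$. Let $O=1-2|1\rangle\langle1|\otimes(1-P)$, which is a query, and apply $(OG_\theta)^u$.

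On the range of $P$, the qutrit moves from $|0\rangle$ to $|1\rangle$. On the range of $1-P$ we have $(OG_\theta)^2=1$. There the qutrit returns to $|0\rangle$, and its weight on $|1\rangle$ never exceeds $\sin^2\theta\leq\gamma$.

Now apply $W$ controlled on $Q=1$, and then undo $(OG_\theta)^u$. This implements $WP+(1-P)$ with $2u+1$ queries. For each of them we can take $\lambda=4\gamma$.

**Small phases.** The remaining unitary $P+W(1-P)$ has eigenvalues $e^{i\varphi}$ with $|\varphi|\leq\pi\sqrt\gamma/2$. Choose a rotation $G$ with $G|0\rangle=c|0\rangle+s|1\rangle$, where $c,s>0$ and $s^2=\pi\sqrt\gamma$. Set
$$z=\frac{c^2-ce^{i\varphi}}{s^2},\qquad\text{so that}\qquad|z|\leq\frac{c}{1+c}+\frac{c|\varphi|}{s^2}\leq1.$$

Apply $G$, then a query that maps $|1\rangle$ to $z|1\rangle+\sqrt{1-|z|^2}\,|2\rangle$, and then $G$ again. The amplitude of $|0\rangle$ is now $c^2-s^2z=ce^{i\varphi}$. The remaining component has norm $s$, so a second query can map it to $se^{i\varphi}|1\rangle$. Applying $G^\dagger$ leaves $e^{i\varphi}|0\rangle$. For both queries we can take $\lambda=2\pi\sqrt\gamma\leq1/2$.

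Summing (3) over all queries gives a cost of $O(\sqrt\gamma\log(2/\gamma)+\sqrt\gamma\log D)$ per instance. This is at most $f(\gamma)\log(2D)$ when $C$ is large. ∎

We apply the lemma to ***circuits***. A circuit is a finite sequence of steps acting on a purified input. Alice may add ancillas and act on her own registers for free. Every other step is a gate on her registers and on $j$ copies. If the gate moves the current state vector by at most $\gamma$, its ***price*** is $jf(\gamma)\log(2d)$. By Lemma 5, $N$ parallel runs of a circuit cost at most $N$ times its total price, and the error is exponentially small in $N$.

One gate will be used repeatedly. To replace a copy by a state $\tau$ with probability $\nu\leq1/4$, Alice prepares a purification of $\tau$ and a coin $\sqrt{1-\nu}|0\rangle+\sqrt\nu|1\rangle$. The gate is a swap controlled by the coin, and it has
$$\gamma\leq2\sqrt\nu.\tag{4}$$

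We also need the smoothing operator of Datta and Renner [25]. Suppose that a state satisfies $\rho\leq Y+Z$ with $Y,Z\geq0$. Put $V=Y^{1/2}(Y+Z)^{-1/2}$, with the inverse taken on the support. Then $V$ is a contraction and $V\rho V^\dagger\leq Y$. Writing $\operatorname{Re}V=(V+V^\dagger)/2\leq1$, we have
$$1-\operatorname{Re}\operatorname{Tr}V\rho\leq\operatorname{Tr}[(1-\operatorname{Re}V)(Y+Z)]\leq\operatorname{Tr}Z,\tag{5}$$
where the last step uses $(Y+Z)^{1/2}\geq Y^{1/2}$. Thus $V$ moves a purification of $\rho$ by at most $\sqrt{2\operatorname{Tr}Z}$, and
$$\|V\rho V^\dagger-\rho\|_1\leq2\sqrt{2\operatorname{Tr}Z}.\tag{6}$$

**Lemma 6 (Conversion between nearby known states).** *Let $\frac12\|\rho-\rho'\|_1\leq\varepsilon$ with $0<\varepsilon\leq\frac12$, and let $D$ be the dimension of the part of a copy not held by Alice. For large $N$, a protocol of cost $Nf(\sqrt{2\varepsilon})\log(2D)$ maps $\rho^{\otimes N}$ to $\rho'^{\otimes N}$ with exponentially small error.*

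*Proof.* Take $Y=\rho'$ and $Z=(\rho-\rho')_+$ above. Let $\tau$ be the normalisation of $\rho'-V\rho V^\dagger$, or any state if this operator is zero. The channel
$$X\mapsto VXV^\dagger+\operatorname{Tr}[(1-V^\dagger V)X]\,\tau$$
maps $\rho$ to $\rho'$. Choose a unitary dilation $W$ with $\langle0|W|0\rangle=V$, where the ancilla belongs to Alice. By (5), $W$ moves the purified input by at most $\sqrt{2\varepsilon}$. Now apply Lemma 5. ∎

## B. Damping the collective fluctuations

In this section and the next, $\omega$ has full rank. We equip the operators on $\mathcal H$ with the inner product
$$\langle X,Y\rangle_\omega=\operatorname{Tr}\big[X^\dagger\omega^{-1/2}Y\omega^{-1/2}\big],$$
and use its tensor power on $m$ copies. Hölder's inequality gives $\|X\|_1\leq\|X\|_\omega$. Since $\langle\omega,X\rangle_\omega=\operatorname{Tr}X$, the orthogonal complement of $\omega$ is the space $\mathcal K$ of traceless operators. Its dimension is $\kappa=d^2-1$.

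For $\Delta\in\mathcal K$, not necessarily Hermitian, define
$$v_m(\Delta)=\Big(\omega+\frac{\Delta}{\sqrt m}\Big)^{\otimes m},\qquad v(\Delta)=\bigoplus_{k\geq0}\frac{\Delta^{\otimes k}}{\sqrt{k!}}.$$
The second vector lies in the symmetric Fock space over $\mathcal K$, and is an entire function of $\Delta$.

Suppose that $Y_m=\omega+\Delta/\sqrt m+\Xi/m+o(1/m)$ with $\Delta\in\mathcal K$. We associate with $Y_m^{\otimes m}$ the *limit vector* $e^{\operatorname{Tr}\Xi}v(\Delta)$. For two such sequences,
$$\langle Y_m,Y_m'\rangle_\omega^m\longrightarrow\exp\big(\overline{\operatorname{Tr}\Xi}+\operatorname{Tr}\Xi'+\langle\Delta,\Delta'\rangle_\omega\big),$$
which is the inner product of their limit vectors. Consequently, **the $\omega$-norm of any fixed finite linear combination of such tensor powers converges to the norm of the same combination of limit vectors.**

**Lemma 7.** *For all $r,\eta>0$ there are channels $\Phi_m$ on $m$ copies that commute with permutations, have circuits of price $o(m)$ on every input, and satisfy*
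$$\limsup_{m\to\infty}\big\|\Phi_m(v_m(\Delta))-\omega^{\otimes m}\big\|_1\leq\eta\qquad\text{for all }\Delta\in\mathcal K\text{ with }\|\Delta\|_\omega\leq r.$$

*Proof.* **The observables.** Consider the Hermitian operators $X$ with $\operatorname{Tr}\omega X=0$, with the real inner product $\operatorname{Re}\operatorname{Tr}\omega XX'$. Choose an orthonormal basis $X_1,\dots,X_\kappa$, and put
$$S_j=\tfrac12(X_j\omega+\omega X_j),\qquad\Gamma_j=i[X_j,\omega].$$
These operators are traceless and Hermitian. Since $\operatorname{Tr}X_iS_j=\delta_{ij}$, every $\Delta\in\mathcal K$ satisfies
$$\Delta=\sum_jx_jS_j,\qquad x_j=\operatorname{Tr}X_j\Delta.\tag{7}$$

Let $Y=\sum_iy_iX_i$ with $y$ real. Then $\sum_j(\operatorname{Tr}YS_j)^2=|y|^2$. By the Cauchy–Schwarz inequality, the functional $X\mapsto i\operatorname{Tr}\omega[Y,X]$ has norm at most $2|y|$. Hence $\sum_j(\operatorname{Tr}Y\Gamma_j)^2\leq4|y|^2$.

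It follows that $\sum_j(4S_j\otimes S_j-\Gamma_j\otimes\Gamma_j)$, viewed as a real quadratic form in $y$, is positive semidefinite. There are therefore traceless Hermitian operators $F_1,\dots,F_\kappa$ with
$$\sum_j\big(F_j\otimes F_j+\Gamma_j\otimes\Gamma_j-4S_j\otimes S_j\big)=0.\tag{8}$$

**One step.** Write $\hat X_j=m^{-1/2}\sum_{i=1}^mX_j^{(i)}$. For small $\theta>0$, define a channel $\Psi$ as follows.

1. Choose $j\in\{1,\dots,\kappa\}$ and $b'\in\{\pm1\}$ uniformly at random.
2. Perform the measurement with Kraus operators $M_b=\cos(\theta\hat X_j-b\pi/4)$, $b=\pm1$.
3. Independently replace each copy, with probability $m^{-1/2}$, by the state $\omega+\theta(b'F_j-2bS_j)$.

The operator in the last step is a state when $\theta$ is small.

We compute the limit vector of $\Psi(v_m(\Delta))$, dropping the index $j$ for the moment. Expand $M_b=\frac12\sum_{a=\pm1}e^{-iab\pi/4}e^{ia\theta\hat X}$. Then $M_bv_m(\Delta)M_b$ is a combination of four tensor powers, and its limit vector is
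$$\frac14\sum_{a=\pm1}\Big[v(\Delta+a\theta\Gamma)-iab\,e^{2ia\theta x-2\theta^2}\,v(\Delta+2ia\theta S)\Big].$$
In terms of directional derivatives, which act only on $v$, this equals
$$\tfrac12\Big[1+2b\theta(x+\partial_S)+\tfrac12\theta^2\partial_\Gamma^2\Big]v(\Delta)+O(\theta^3).$$

The replacement preserves the trace of each tensor factor, and shifts the argument of each $v$ by $\theta(b'F-2bS)$. After averaging over $b'$, it acts as
$$1-2b\theta\,\partial_S+\tfrac12\theta^2\big(\partial_F^2+4\partial_S^2\big)+O(\theta^3).$$
Composing the two expressions and summing over $b$ gives
$$v(\Delta)+\theta^2\Big[\tfrac12\big(\partial_F^2+\partial_\Gamma^2-4\partial_S^2\big)-4x\,\partial_S\Big]v(\Delta)+O(\theta^3).$$

Now average over $j$. The second derivatives cancel by (8). By (7), the remaining correction is $-(4\theta^2/\kappa)\,\partial_\Delta v(\Delta)$. Therefore, with $q=1-4\theta^2/\kappa$,
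$$\limsup_{m\to\infty}\big\|\Psi(v_m(\Delta))-v_m(q\Delta)\big\|_1\leq C'\theta^3\tag{9}$$
for all $\|\Delta\|_\omega\leq r$. The constant $C'$ does not depend on $\theta$ or $\Delta$.

**Iteration.** Put $\Phi_m=\Psi^L$ with $L=\lceil\theta^{-5/2}\rceil$. Channels contract the trace norm, also on non-Hermitian operators. Applying (9) to $\Delta,q\Delta,\dots,q^{L-1}\Delta$ gives
$$\limsup_{m\to\infty}\big\|\Phi_m(v_m(\Delta))-\omega^{\otimes m}\big\|_1\leq C'L\theta^3+\|v(q^L\Delta)-v(0)\|.$$
Both terms tend to zero as $\theta\to0$, uniformly in $\Delta$. Fix $\theta$ so that their sum is at most $\eta$.

**Price.** Alice keeps all random choices and outcomes in purified form. To measure, she prepares a qubit in $|+\rangle$, and the parties apply $\exp(i\theta\hat X_j\otimes Z)$ controlled on $j$, where $Z$ is the Pauli operator on that qubit. She then reads the qubit in the basis $(e^{ib\pi/4}|0\rangle+e^{-ib\pi/4}|1\rangle)/\sqrt2$.

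The joint unitary is a product of $m$ single-copy gates, each within $O(m^{-1/2})$ of the identity. By (4), the replacement consists of $m$ gates with $\gamma\leq2m^{-1/4}$. Since $L$ is fixed and $f(\gamma)\to0$ as $\gamma\to0$, the total price is $o(m)$. ∎

## C. Erasing the correlations with a reference

Let $\psi$ be the canonical purification of $\omega$, defined in an eigenbasis of $\omega$. Both of its marginals equal $\omega$.

**Proposition 8.** *Let $\omega$ have full rank and let $\delta>0$. There are $c_0>0$ and protocols $\mathcal E_n$ of cost $\delta n$ such that, for large $n$,*
$$\big\|(\mathcal E_n\otimes\mathrm{id})(\psi^{\otimes n})-\omega^{\otimes n}\otimes\omega^{\otimes n}\big\|_1\leq e^{-c_0n}.\tag{10}$$

*Proof.* **Approximate erasure on a block.** Let $\mathcal P$ be the average over permutations of $m$ copies. Let $\mathcal N$ replace a copy by $\omega$ with probability $\nu\in(0,1/4]$.

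Choose a basis $E_0=\omega,E_1,\dots,E_\kappa$ of Hermitian operators that is orthonormal for $\langle\cdot,\cdot\rangle_\omega$. The operators $\omega^{-1/4}E_a\omega^{-1/4}$ are then orthonormal for the Hilbert–Schmidt inner product. Expanding the unnormalised maximally entangled state in this basis gives
$$\psi=\sum_aE_a\otimes\overline{E_a}.$$
The same formula holds for $\psi^{\otimes m}$ in any orthonormal basis of operators on $m$ copies.

The map $\mathcal P$ is the orthogonal projection onto symmetric tensors. These have an orthonormal basis $E_\alpha$, indexed by $\alpha\in\mathbb N_0^\kappa$ with $|\alpha|\leq m$. Here $E_\alpha$ is the normalised symmetrisation of a product that contains $\alpha_a$ factors $E_a$ for each $a\geq1$, and factors $\omega$ elsewhere. Since $\mathcal N(E_a)=(1-\nu)E_a$ for $a\geq1$,
$$(\mathcal N^{\otimes m}\mathcal P\otimes\mathrm{id})(\psi^{\otimes m})=\sum_\alpha(1-\nu)^{|\alpha|}E_\alpha\otimes\overline{E_\alpha}.\tag{11}$$
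Every $E_\alpha$ has trace norm at most one.

Take $\Phi_m$ from Lemma 7 with $r=\sqrt\kappa$. For $\Delta_z=\sum_{a\geq1}z_aE_a$ we have
$$v_m(\Delta_z)=\sum_\alpha c_{m,\alpha}z^\alpha E_\alpha,\qquad c_{m,\alpha}^2=\frac{m!}{(m-|\alpha|)!\,\alpha!\,m^{|\alpha|}}\longrightarrow\frac1{\alpha!}.$$
Let $\mathrm dz$ be the uniform probability measure on the torus $|z_1|=\dots=|z_\kappa|=1$. For $\alpha\neq0$,
$$c_{m,\alpha}\Phi_m(E_\alpha)=\int z^{-\alpha}\big[\Phi_m(v_m(\Delta_z))-\omega^{\otimes m}\big]\,\mathrm dz.$$
The integrand has trace norm at most $e^{\kappa/2}+1$. Lemma 7 and the reverse Fatou lemma therefore give
$$\limsup_m\|\Phi_m(E_\alpha)\|_1\leq\min\{1,\eta\sqrt{\alpha!}\}.$$

Set $\Theta_m=(\mathcal P\,\Phi_m\,\mathcal N^{\otimes m}\otimes\mathrm{id})(\psi^{\otimes m})$. Since $\mathcal P$ commutes with the other two maps, and $\sum_\alpha(1-\nu)^{|\alpha|}\leq\nu^{-\kappa}$, equation (11) yields
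$$\limsup_{m\to\infty}\big\|\Theta_m-\omega^{\otimes m}\otimes\omega^{\otimes m}\big\|_1\leq\eta+\sum_{\alpha\neq0}(1-\nu)^{|\alpha|}\min\{1,\eta\sqrt{\alpha!}\}.\tag{12}$$
For fixed $\nu$, the right-hand side tends to zero with $\eta$, by dominated convergence.

We now fix the parameters in order.

1. Choose $\nu$ and $\gamma$ with $[f(2\sqrt\nu)+f(\gamma)]\log(2d)\leq\delta/4$.
2. Choose $\eta$ so that the right-hand side of (12) is below $\gamma^2$.
3. Choose $m$ so that $\|\Theta_m-\omega^{\otimes m}\otimes\omega^{\otimes m}\|_1\leq\gamma^2$ and $\Phi_m$ has price at most $\delta m/4$.

**Exact erasure on a block.** Run the circuit for $\Phi_m\mathcal N^{\otimes m}$ on $\psi^{\otimes m}$. Let Alice add a register in a uniform superposition of all permutations. Call the resulting pure state $|\xi\rangle$. Let $U$ permute the $m$ copies under the control of the new register. Then $U|\xi\rangle$ purifies $\Theta_m$, and the purifying system consists of Alice's ancillas.

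Enlarge these ancillas if necessary. By Uhlmann's theorem and the Fuchs–van de Graaf inequality, $\omega^{\otimes m}\otimes\omega^{\otimes m}$ has a purification $|\xi'\rangle$ with $\|\,|\xi'\rangle-U|\xi\rangle\|\leq\gamma$. The two vectors have the same marginal on the reference. Hence $|\xi'\rangle=WU|\xi\rangle$ for a unitary $W$ on the parties' registers.

The gate $U^\dagger WU$ moves $|\xi\rangle$ by at most $\gamma$. Append it to the circuit. The total price is now at most $\delta m/2$, and the output is $U^\dagger|\xi'\rangle$.

The gate $U$ itself never has to be applied coherently. Alice measures the permutation register and announces the result, everyone permutes locally, and Alice discards her ancillas. This leaves the same state as applying $U$ and then discarding the ancillas. That state is exactly $\omega^{\otimes m}\otimes\omega^{\otimes m}$.

**Many blocks.** Use Lemma 5 to run this fixed circuit on $\lfloor n/m\rfloor$ blocks in parallel, and finish each block by LOCC as above. Replace the remaining copies by fresh ones at cost $O(1)$. The total cost is at most $\delta n$ for large $n$, and the error is exponentially small. ∎

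Any operator with $0\leq X\leq\lambda\,\omega^{\otimes n}$ can be written as $\lambda\operatorname{Tr}_{\rm ref}[(1\otimes M)\psi^{\otimes n}]$ with $0\leq M\leq1$. So (10) implies
$$\big\|\mathcal E_n(X)-(\operatorname{Tr}X)\,\omega^{\otimes n}\big\|_1\leq\lambda e^{-c_0n}.\tag{13}$$

## D. Proof of the hashing theorem

From here on, $\omega$ may have any rank. Let $B_\varepsilon(\omega)$ be the open ball of radius $\varepsilon$ in trace distance, and put $g_n=(n+1)^{3d^2}$.

We use the constrained de Finetti reduction [26]. It states that there is a probability measure $\mathrm d\tau$ on states such that every permutation-invariant state $\Omega$ on $\mathcal H^{\otimes n}$ satisfies
$$\Omega\leq g_n\int F(\Omega,\tau^{\otimes n})^2\,\tau^{\otimes n}\,\mathrm d\tau,\qquad F(X,Y)=\big\|\sqrt X\sqrt Y\big\|_1.\tag{14}$$

**Lemma 9.** *For every $\omega$ and $\varepsilon>0$ there are $t,c_1>0$ such that the following holds for large $n$. Let $\Omega$ be permutation invariant, and suppose that $a=\sqrt{1-\operatorname{Tr}T_n(\omega,t)\Omega}\leq1/2$. Then $\Omega$ is within trace distance $a$ of a state $\Omega'$ with*
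$$\Omega'\leq g_n\int_{B_\varepsilon(\omega)}\tau^{\otimes n}\,\mathrm d\tau+Z,\qquad Z\geq0,\quad\operatorname{Tr}Z\leq e^{-c_1n}.\tag{15}$$

*Proof.* By informational completeness and compactness, we can choose $t>0$ so that $\|p_\tau-p_\omega\|_1\geq2t$ for all $\tau\notin B_\varepsilon(\omega)$. Write $T=T_n(\omega,t)$ and
$$\Omega'=\frac{\sqrt T\,\Omega\sqrt T}{\operatorname{Tr}T\Omega}.$$
This state is permutation invariant. By the gentle measurement lemma, it is within trace distance $a$ of $\Omega$. The Cauchy–Schwarz inequality gives
$$F(\Omega',\tau^{\otimes n})^2=\frac{\|\sqrt\Omega\sqrt T\sqrt{\tau^{\otimes n}}\|_1^2}{\operatorname{Tr}T\Omega}\leq\tfrac43\operatorname{Tr}T\tau^{\otimes n}.$$
By Hoeffding's inequality, the right-hand side is exponentially small, uniformly for $\tau$ outside the ball. Apply (14) to $\Omega'$, and let $Z$ be the contribution from outside the ball. ∎

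*Proof of Theorem 1.* Choose $\zeta\in(0,1/2]$ with $f(\sqrt{2\zeta})\log(2d)\leq\delta/2$. Let $\mathcal D$ replace a copy by the maximally mixed state with probability $\zeta$, which is an LOCC operation. Put $\omega'=\mathcal D(\omega)$. This state has full rank, so Proposition 8 gives protocols $\mathcal E_n$ for it, with cost $\delta n/2$ and some exponent $c_0>0$.

The protocol $\Lambda_n$ has four steps.

1. Permute the copies at random.
2. Apply $\mathcal D^{\otimes n}$.
3. Apply $\mathcal E_n$.
4. Apply the protocol of Lemma 6 that maps $\omega'^{\otimes n}$ to $\omega^{\otimes n}$.

Its cost is at most $\delta n$.

For $\tau\in B_\varepsilon(\omega)$ we have
$$\mathcal D(\tau)\leq\omega'+\varepsilon1\leq(1+\varepsilon d/\zeta)\,\omega'.$$
Choose $\varepsilon$ so that $1+\varepsilon d/\zeta\leq e^{c_0/2}$, and take $t,c_1$ from Lemma 9.

The random permutation does not change $a=\sqrt{1-\operatorname{Tr}T_n(\omega,t)\Omega}$, and (1) is trivial if $a>1/2$. We may therefore replace the permuted input by a state $\Omega'$ that satisfies (15), at an error of at most $a$. This state obeys
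$$\mathcal D^{\otimes n}(\Omega')\leq g_ne^{c_0n/2}\,\omega'^{\otimes n}+\mathcal D^{\otimes n}(Z).$$
By (6), $\mathcal D^{\otimes n}(\Omega')$ is exponentially close to an operator $X$ with $0\leq X\leq g_ne^{c_0n/2}\omega'^{\otimes n}$. By (13),
$$\big\|\mathcal E_n(X)-(\operatorname{Tr}X)\,\omega'^{\otimes n}\big\|_1\leq g_ne^{-c_0n/2}.$$

After step 3, the state is thus within trace distance $a$ of $\omega'^{\otimes n}$, up to an exponentially small term that does not depend on $\Omega$. Step 4 adds another exponentially small error. This proves (1). ∎

We finish with the supply of ebits used in Theorem 2. Only a positive rate is needed, so ordinary hashing suffices. Optimal rates for i.i.d. inputs are obtained in [6,7].

**Lemma 10.** *If $\rho$ is distillable, there are $\mu,t,c>0$ and LOCC protocols with the following property. For large $n$, they map every $n$-copy state $\Omega$ to $\lfloor\mu n\rfloor$ ebits between Alice and each other party, with infidelity at most $2\sqrt{1-\operatorname{Tr}T_n(\rho,t)\Omega}+e^{-cn}$.*

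*Proof.* Start with a random permutation, and divide the copies among the $K-1$ partners of Alice. For each partner, some LOCC channel turns a fixed number of copies of $\rho$ into a pair of qubits whose overlap with an ebit exceeds $0.99$. The same is true for all $\tau$ in some ball $B_\varepsilon(\rho)$.

Apply these channels block by block and twirl the pairs. On the input $\tau^{\otimes n}$, the pairs carry independent Pauli errors, each with probability below $0.01$. Random hashing [12] on a fraction $0.2$ of the pairs identifies any error pattern of relative weight at most $0.02$, because $h(0.02)+0.02\log3<0.2$. The overall failure probability is exponentially small, uniformly on the ball.

The infidelity with a pure target is a positive linear functional of the input, and is at most its trace. Lemma 9 therefore extends the bound to every $\Omega$. ∎
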